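# Optimal Wasserstein rates for empirical autocovariances and cross-covariances under $m$-dependent approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anastasiou and Kley bounded the Wasserstein distance between an empirical cross-covariance and a normal law by approximating the data with an $m$-dependent sequence. With eight moments, summable cumulants and geometrically decreasing approximation errors, their rate is $n^{-1/2}\log n$. We assume six moments and no cumulant condition. For strictly stationary data, errors of order $m^{-\alpha}$ with $\alpha>3/2$ give the optimal rate $n^{-1/2}$, without any representation by independent innovations. For non-stationary data, the rate is $n^{-(2\alpha-1)/(4\alpha+2)}$ for every $\alpha>1/2$, and this exponent is exact. If the approximations of different ranges are compatible, summable errors restore the rate $n^{-1/2}$, with explicit constants and uniformly in the lag.

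## 1. Introduction

Inference on the second-order structure of a time series rests on the approximate normality of empirical covariances. Let $\boldsymbol X(1),\dots,\boldsymbol X(n)$ be centered random vectors in $\mathbb R^d$. For components $a,b$ and a lag $0\le k<n$, put
$$\hat\gamma_{ab}(k):=\frac1n\sum_{t=1}^{n-k}X_a(t+k)X_b(t).$$
We measure the error of the normal approximation by
$$d_{\rm W}(\mathcal L(U),\mathcal L(V)):=\sup\{|\mathbb Eh(U)-\mathbb Eh(V)|:\ h\text{ is 1-Lipschitz}\}.$$

Anastasiou and Kley (2023, Theorems 2.1 and 2.3) assume that each observation is within $D(m)$ of the corresponding term of some $m$-dependent sequence. Apart from bias and variance terms, their bound has order $\sqrt n\,D(m)+(m+k)^2/\sqrt n$. For a fixed lag, eight moments and summable cumulants, the last term improves to $m/\sqrt n$. This gives $n^{-1/2}\log n$ for geometric decay of $D$, and at best $n^{-(\alpha-1)/(2\alpha+2)}$ for $D(m)=m^{-\alpha}$.

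The rate $n^{-1/2}$ is known for sums under other dependence assumptions. Chen and Shao (2004) treat local dependence, and Dedecker and Rio (2008) treat mixing and projective conditions. Hafouta and Leppänen (2026) treat mixing sequences and bounded sequences with functional correlation bounds.

The closest results concern functions of independent innovations. Improving on Jirak (2016, 2023), Jirak (2026) obtains the rate $n^{-1/2}$ for stationary sums if $\sum_r\sqrt r\,\theta_r<\infty$, where $\theta_r$ is the $L^3$ effect of resampling the innovations at lag $r$. Cai, Lu and Zhang (2026) treat studentized non-stationary sums if $\sum_r r\theta_r<\infty$. Both arguments use the innovations, which the assumption of Anastasiou and Kley does not supply. That assumption does not even relate the approximations for different values of $m$.

For $D(m)=O(m^{-\alpha})$ in $L^6$, with $\alpha>1/2$, we prove the following rates.

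| Further assumption | Rate | Optimality |
|---|---|---|
| None | $n^{-(2\alpha-1)/(4\alpha+2)}$ | exact up to $\sqrt{\log n}$ |
| Strict stationarity, $\alpha>3/2$ | $n^{-1/2}$ | exact |
| Strict stationarity, $\alpha\le3/2$ | $n^{-(2\alpha-1)/(2\alpha+1)+\epsilon}$ | not determined |
| Compatible approximations | $n^{-1/2}\sum_{m\le n}m^{-\alpha}$ | exact for $\alpha\ne1$ |

Thus no polynomial decay gives $n^{-1/2}$ in general, while strict stationarity essentially squares the error until $n^{-1/2}$ is reached. The last row needs no stationarity, and it covers processes for which $\sum_r\sqrt r\,\theta_r=\infty$.

Section 2 states the results. Section 3 contains examples, including the lower bounds. Section 4 proves the non-stationary upper bounds, and Section 5 discusses what remains open. The stationary theorem is proved in Appendix A.

## 2. Main results

### 2.1 An explicit bound for the general case

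Write $\|\cdot\|_q$ for the $L^q$-norm of a random variable. Consider sequences $\boldsymbol Y^{(m)}(1),\dots,\boldsymbol Y^{(m)}(n)$, indexed by some positive integers $m$. We call them *compatible* if two collections $\{\boldsymbol Y^{(m)}(t):(m,t)\in P\}$ and $\{\boldsymbol Y^{(m')}(t'):(m',t')\in Q\}$ are independent whenever
$$|t-t'|>\max(m,m')\quad\text{for all }(m,t)\in P,\ (m',t')\in Q.$$
A single $m$-dependent sequence is compatible. So is any family in which $\boldsymbol Y^{(m)}(t)$ is a function of independent innovations $\varepsilon_{t-m},\dots,\varepsilon_t$. A similar condition appears in Berkes, Hörmann and Schauer (2011).

Let $Z_t$ and $Z_t^{(m)}$ be the centered versions of $X_a(t+k)X_b(t)$ and $Y_a^{(m)}(t+k)Y_b^{(m)}(t)$.

**Theorem 2.1.** *Let the $\boldsymbol X(t)$ be square integrable. Let $m_0<\dots<m_L$ be positive integers, each dividing the next. Let $\boldsymbol Y^{(m_0)},\dots,\boldsymbol Y^{(m_L)}$ be compatible, with finite sixth moments and*
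$$\tilde\Sigma:=n^{-1}\operatorname{var}\Big(\sum_{t=1}^{n-k}Z_t^{(m_L)}\Big)>0.$$
*Let $\mathcal P_l$ be the partition of $\{1,\dots,n-k\}$ into consecutive blocks of length $m_l$, the last possibly shorter. With $Z_t^{(m_{-1})}:=0$, put*
$$u_l:=\max_{I\in\mathcal P_l}\Big\|\sum_{t\in I}\big(Z_t^{(m_l)}-Z_t^{(m_{l-1})}\big)\Big\|_3,\qquad \beta_l:=\sum_{j=0}^Lu_j\max(1,m_l/m_j)^{1/2}.$$
*Then, for all $\gamma\in\mathbb R$ and $\sigma>0$,*
$$\begin{aligned}d_{\rm W}\big(\mathcal L(\sqrt n(\hat\gamma_{ab}(k)-\gamma)),\mathcal N(0,\sigma^2)\big)\le{}&\sqrt n\,|\mathbb E\hat\gamma_{ab}(k)-\gamma|+\frac1{\sqrt n}\Big\|\sum_{t=1}^{n-k}\big(Z_t-Z_t^{(m_L)}\big)\Big\|_1\\&+|\sigma-\tilde\Sigma^{1/2}|+\frac{4500}{n^{3/2}\tilde\Sigma}\sum_{l=0}^L\Big\lceil\frac{n-k}{m_l}\Big\rceil u_l\beta_l^2.\end{aligned}$$

For $L=0$ the hypotheses are those of Anastasiou and Kley (2023, Theorem 2.1). Their last term has $\tilde\Sigma^{3/2}$ in the denominator. Scaling shows that the power should be one, which does not affect their rates.

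### 2.2 The key assumption

**Assumption 2.2.** There are a constant $K$ and a non-increasing function $D$ with the following property. For every $m\ge1$, some $m$-dependent sequence $\boldsymbol Y^{(m)}$ satisfies, for $j\in\{a,b\}$ and $1\le t\le n$,
$$\|X_j(t)\|_6\le K,\qquad\|Y_j^{(m)}(t)\|_6\le K,\qquad\|X_j(t)-Y^{(m)}_j(t)\|_6\le D(m).$$

Hölder's inequality then gives
$$\|Z_t\|_3\le2K^2,\qquad\|Z_t^{(m)}\|_3\le2K^2,\qquad\|Z_t-Z_t^{(m)}\|_3\le4KD(m).\tag{2.1}$$
Put $\Sigma_n:=n\operatorname{var}\hat\gamma_{ab}(k)$ and
$$\Delta_n:=d_{\rm W}\big(\mathcal L(\sqrt n(\hat\gamma_{ab}(k)-\mathbb E\hat\gamma_{ab}(k))),\mathcal N(0,\Sigma_n)\big).$$

**Corollary 2.3.** *If Assumption 2.2 holds with compatible approximations and $\Sigma_n>0$, then, whatever the lag,*
$$\Delta_n\le\frac{9000\,B_n^3}{\Sigma_n\sqrt n},\qquad B_n:=2K^2+32K\sum_{m=1}^nD(m).$$

**Proof.** Take $m_l=2^l$, with $L$ the first index such that $m_L\ge n$. Replace $\boldsymbol Y^{(m_L)}$ by $\boldsymbol X$. This preserves compatibility, since no two times are more than $m_L$ apart. By (2.1), $u_0\le2K^2$ and $u_l\le8K2^lD(2^{l-1})$ for $l\ge1$. Hence $\sum_lu_l\le B_n$ and $\beta_l^2\le m_lB_n^2$. Apply Theorem 2.1 and use $\lceil n/m_l\rceil\le2n/m_l$. ∎

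In particular, $\sum_mD(m)<\infty$ gives the optimal rate when $\Sigma_n$ stays away from zero. This is the $L^6$-$m$-approximability condition of Aue et al. (2009) and Hörmann and Kokoszka (2010).

### 2.3 The optimal rate for stationary data

The next theorem does not assume that the approximations are compatible or stationary.

**Theorem 2.4.** *Let $\{\boldsymbol X(t)\}_{t\in\mathbb Z}$ be centered and strictly stationary. Suppose that Assumption 2.2 holds for every $n$, with $D(m)\le Km^{-\alpha}$ and $\alpha>1/2$. Fix $k$ and put $\gamma_{ab}(k):=\mathbb EX_a(k)X_b(0)$. Then $\Sigma:=\lim_n\Sigma_n$ exists. If $\Sigma>0$, then for every $\epsilon>0$,*
$$d_{\rm W}\big(\mathcal L(\sqrt n(\hat\gamma_{ab}(k)-\gamma_{ab}(k))),\mathcal N(0,\Sigma)\big)\le\begin{cases}Cn^{-1/2},&\alpha>3/2,\\ Cn^{-\frac{2\alpha-1}{2\alpha+1}+\epsilon},&\alpha\le3/2.\end{cases}$$
*The constant depends only on $\alpha,K,k,\Sigma$ and, in the second case, on $\epsilon$.*

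The same bounds hold if the data are centered by their sample means. Indeed, Lemma 4.1 applied to $X_a$ and $X_b$ shows that this changes $\hat\gamma_{ab}(k)$ by $O(1/n)$ in $L^1$.

### 2.4 The order of the error without stationarity

**Theorem 2.5.** *Let Assumption 2.2 hold with $D(m)\le Km^{-\alpha}$ and $\alpha>1/2$, and let $\Sigma_n\ge\sigma_0^2>0$. There is a constant $C=C(\alpha,K,\sigma_0)$, independent of the lag, for which the following hold.*

*(i) We have*
$$\Delta_n\le C\min_{1\le m\le n}\Big(\sqrt{m/n}+\sqrt n\,D(m)\Big),\qquad\text{and in particular}\qquad\Delta_n\le Cn^{-\frac{2\alpha-1}{4\alpha+2}}.$$

*(ii) If the approximations are compatible, then $\Delta_n\le Cn^{-1/2}\sum_{m\le n}m^{-\alpha}$.*

**Theorem 2.6.** *Let $\alpha>1/2$. There are $K,c>0$ such that, for every large $n$, each of the following holds for some bivariate sequence satisfying the hypotheses of Theorem 2.5 with $k=0$ and $\sigma_0=1$.*

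*(i) Any eight of the $\boldsymbol X(t)$ are i.i.d., and $\Delta_n\ge c\,n^{-\frac{2\alpha-1}{4\alpha+2}}(\log n)^{-1/2}$.*

*(ii) The approximations are compatible, and $\Delta_n\ge c\max(n^{-1/2},n^{1/2-\alpha})$.*

By (i), strict stationarity in Theorem 2.4 cannot be replaced by stationarity of moments and summability of cumulants up to order eight.

## 3. Examples

We use the inequality of Rio (2009): for independent centered variables $\xi_i$ and $p\ge2$,
$$\Big\|\sum_i\xi_i\Big\|_p^2\le(p-1)\sum_i\|\xi_i\|_p^2.\tag{3.1}$$

Any centered sequence $(Z_t)$ arises as the summands of a cross-covariance at lag zero. Take $\boldsymbol X(t)=(e_tZ_t,e_t)$, where the $e_t$ are i.i.d. random signs independent of everything else. An $L^6$-approximation of $(Z_t)$ gives one of $\boldsymbol X$ with the same range and error, and compatibility is preserved.

### 3.1 Functions of independent innovations

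Let $X(t)=\sum_{j\ge0}c_j(t)\varepsilon_{t-j}$, where the innovations are independent and centered, $\|\varepsilon_t\|_6\le1$, and $|c_j(t)|\le c_j$. Truncation and (3.1) allow the choices
$$K^2=5\sum_{j\ge0}c_j^2,\qquad D(m)^2=5\sum_{j>m}c_j^2.$$
Thus $B_n$ is bounded if $c_j=O(j^{-\beta})$ with $\beta>3/2$. For an AR(1) process whose time-varying coefficient is bounded in modulus by $\rho<1$,
$$B_n\le\frac5{1-\rho^2}\Big(2+\frac{32\rho^2}{1-\rho}\Big).$$

For a nonlinear example, let the $\varepsilon_t$ be i.i.d. random signs and put
$$Z_t=\sum_{j\ge0}2^{-j\alpha}\prod_{i=0}^{2^j-1}\varepsilon_{t-i},\qquad1<\alpha\le3/2.$$
Distinct products are orthogonal, so $\Sigma_n\ge1$ and $\theta_r\ge(2r)^{-\alpha}$. Hence $\sum_r\sqrt r\,\theta_r=\infty$. Truncation gives $D(m)=O(m^{-\alpha})$, so Corollary 2.3 still yields $\Delta_n=O(n^{-1/2})$.

### 3.2 Sequences attaining the lower bounds

**Proof of Theorem 2.6(i).** We hide a periodic component in the law of the total sum. The idea is related to constructions of pairwise independent sequences that violate the central limit theorem (Janson, 1988).

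Put $M=\lceil n^{2/(2\alpha+1)}\rceil$ and $\lambda=(M/(26\log n))^{1/2}$. Split $\{1,\dots,n\}$ into $q\ge9$ intervals $I_i$ with lengths in $[M,2M]$. For $z\in\mathbb R^n$, set
$$\phi_i=e^{-|I_i|/(2\lambda^2)}\le n^{-13},\qquad\chi_i(z)=\frac{\exp(\mathrm i\sum_{t\in I_i}z_t/\lambda)-\phi_i}{1+\phi_i}.$$
Under the standard Gaussian measure, the $\chi_i$ are independent, centered and bounded in modulus by one. Let $Z$ have density $1+\operatorname{Im}\prod_i\chi_i$ with respect to this measure.

Integrating out any one block leaves i.i.d. standard normal coordinates. Hence any eight coordinates are i.i.d., $\Sigma_n=1$, and $Z$ is $4M$-dependent.

Let $Z^*$ have density $1+\sin(\sum_tz_t/\lambda)$. The two densities differ by at most $2n^{-12}$, and both are at most 2. A maximal coupling and Hölder's inequality give $\|Z_t-Z_t^*\|_6\le C/n$.

Next we couple $Z^*$ with a standard Gaussian vector $\varepsilon$. Let $S=\sum_t\varepsilon_t$ have density $\varphi$, and let $S^*$ be the increasing function of $S$ with density $(1+\sin(s/\lambda))\varphi(s)$. Put $p=2\pi\lambda$. For $x\ge0$, both laws give $(x,x+p]$ a mass between $p\varphi(x+p)$ and $p\varphi(x)$. Summing over consecutive intervals,
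$$\mathbb P(S^*>x+p)\le\mathbb P(S>x),\qquad\mathbb P(S>x+p)\le\mathbb P(S^*>x).$$
The same holds for the left tails, so $|S^*-S|\le2p$. We may take $Z_t^*=\varepsilon_t+(S^*-S)/n$. Consequently
$$\|Z_t-\varepsilon_t\|_6\le C\lambda/n\le CM^{-\alpha}.$$
Assumption 2.2 follows by using $\varepsilon$ for $m<4M$ and $Z$ itself for $m\ge4M$.

The 1-Lipschitz function $\lambda\sin(s/\lambda)$ has mean zero under every centered normal law. At $s=\sum_tZ_t$, its mean is at least $\lambda(\mathbb E\sin^2(S/\lambda)-2n^{-12})\ge\lambda/3$. Thus $\Delta_n\ge\lambda/(3\sqrt n)$. ∎

**Proof of Theorem 2.6(ii).** For $\alpha\ge1$, take i.i.d. signs and test with the distance to the lattice that carries their sum.

For $\alpha<1$, we use a Hermite perturbation, as in Jirak (2026). Let the $\varepsilon_t$ be i.i.d. standard normal, and put
$$G=n^{-1/2}\sum_t\varepsilon_t,\qquad Z_t=\varepsilon_t+n^{-\alpha}(G^2-1).$$
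Approximate by $\varepsilon$ for $m<n$ and by $Z$ for $m\ge n$. With $\eta=n^{1/2-\alpha}$, the normalized sum is $G+\eta(G^2-1)$. Its variance is at least one, and
$$\mathbb E\sin\big(G+\eta(G^2-1)\big)=-e^{-1/2}\eta+O(\eta^2).\qquad∎$$

## 4. Proofs of Theorems 2.1 and 2.5

We apply Stein's method to blocks of all lengths at once. Assigning each interacting pair to its member of higher level is an idea of Fischer (2019).

**Proof of Theorem 2.1.** For $v=(l,I)$ with $I\in\mathcal P_l$, let
$$U_v=\sum_{t\in I}\big(Z_t^{(m_l)}-Z_t^{(m_{l-1})}\big).$$
Write $U(A)=\sum_{v\in A}U_v$, $W=\sum_vU_v$ and $s^2=\operatorname{var}W=n\tilde\Sigma$. The first three terms of the bound come from the triangle inequality. It remains to estimate $d_{\rm W}(\mathcal L(W),\mathcal N(0,s^2))$.

Call $(l,I)$ and $(j,J)$ neighbors if $I\cup(I+k)$ and $J\cup(J+k)$ are at distance at most $\max(m_l,m_j)$. By compatibility, two families of the $U_v$ with no neighboring pair between them are independent. For $v$ of level $l$, let $N_v$ be its set of neighbors, including $v$. Let $N_v'$ be the union of the $N_w$ over those $w\in N_v$ of level at most $l$.

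Put $x=\max(1,m_l/m_j)$, which is an integer. Each level-$j$ block in $N_v$ meets one of three intervals of at most $3xm_j$ integers, corresponding to the shifts $0,\pm k$. Each level-$j$ block in $N_v'$ meets one of five intervals of at most $7xm_j$ integers. So $N_v$ and $N_v'$ contain at most $12x$ and $40x$ blocks of level $j$, respectively.

In particular, each level splits into 12 classes of independent variables. By (3.1), a sum of $q$ variables of level $j$ has $L^3$-norm at most $\sqrt{24q}\,u_j$. Define
$$T_v=\sum_{w\in N_v\text{ of level }l}U_w+2\sum_{w\in N_v\text{ of level}<l}U_w.$$
Then
$$\|U(N_v)\|_3\le\sqrt{288}\,\beta_l,\qquad\|T_v\|_3\le2\sqrt{288}\,\beta_l,\qquad\|U(N_v')\|_3\le\sqrt{960}\,\beta_l.$$
Moreover, $\sum_vU_vU(N_v)=\sum_vU_vT_v$, and this variable has mean $s^2$.

Let $h$ be 1-Lipschitz and $G$ standard normal. The equation $s^2f'(w)-wf(w)=h(w)-\mathbb Eh(sG)$ has a solution with $|f''|\le2/s^2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4, after scaling). Since $\mathbb EU_vf(W-U(N_v))=0$, Taylor's formula gives
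$$\Big|\mathbb EWf(W)-\sum_v\mathbb EU_vT_vf'(W)\Big|\le\frac1{s^2}\sum_v\|U_v\|_3\|U(N_v)\|_3^2.$$
Since $U_vT_v$ is independent of $W-U(N_v')$,
$$|\operatorname{cov}(U_vT_v,f'(W))|\le\frac4{s^2}\|U_v\|_3\|T_v\|_3\|U(N_v')\|_3.$$
As $288+8\sqrt{288\cdot960}<4500$, each block of level $l$ contributes at most $4500u_l\beta_l^2/s^2$. Sum over the blocks and divide by $\sqrt n$. ∎

For the rates we need a moment bound. Consider a centered real sequence $(\xi_t)$ with $\|\xi_t\|_3\le K'$ and the following property:
$$\begin{gathered}\text{on each finite interval and for each }m\ge1,\text{ some centered}\\ m\text{-dependent sequence }(\tilde\xi_t)\text{ satisfies }\|\xi_t-\tilde\xi_t\|_3\le K'm^{-\alpha}.\end{gathered}\tag{4.1}$$
Write $S(I)$ and $\tilde S(I)$ for the corresponding sums over an interval $I$.

**Lemma 4.1.** *If (4.1) holds with $\alpha>1/2$, then $\|S(I)\|_3+\|\tilde S(I)\|_3\le C|I|^{1/2}$, where $C=C(\alpha,K')$.*

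**Proof.** Choose $\eta>0$ with $\alpha(1-\eta)\ge(1+\eta)/2$, and put $v_p(x)=\sup_{|I|\le x}\|S(I)\|_p/|I|^{1/2}$. Split an interval of large length $N$ into a middle part of length $m=\lceil N^{1-\eta}\rceil$ and two outer parts of length at most $N/2$. The outer sums are within $CN^{(1-\eta)/2}$ in $L^3$ of independent centered variables $A$ and $B$. Hence, for large $x$,
$$v_2(x)\le(1+Cx^{-\eta/2})v_2(x/2)+Cx^{-\eta/2},$$
so $v_2$ is bounded. Next,
$$\mathbb E|A+B|^3\le\mathbb E|A|^3+\mathbb E|B|^3+3\|A\|_2\|B\|_2(\|A\|_2+\|B\|_2).$$
This gives $v_3(x)\le(2^{-1/6}+Cx^{-\eta/2})v_3(x/2)+C$, so $v_3$ is bounded.

For an approximation of range $m$ and $|I|\le m$, we have $\|S(I)-\tilde S(I)\|_3\le K'|I|^{1/2}$. For longer intervals, apply (3.1) separately to the odd and the even blocks of length $m$. ∎

**Lemma 4.2.** *Under the hypotheses of Theorem 2.5, $\|\sum_{t\in I}Z_t\|_3\le C(\alpha,K)|I|^{1/2}$ for every interval $I$ and every lag.*

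**Proof.** For $k=0$, apply Lemma 4.1. Let $k\ge1$. On an interval of length at most $k/2$, the sequence $Z^{(m)}$ is $m$-dependent when $m<k/2$, and $Z$ itself is $m$-dependent when $m\ge k/2$. Lemma 4.1 and the triangle inequality therefore give the claim for $|I|\le k$.

Now take the sums of $Z_t$ over consecutive blocks of length $k$, divided by $\sqrt k$. They are bounded in $L^3$. For $m\ge2$, the corresponding sums of $Z^{((m-1)k)}$ are $m$-dependent, with error at most $C\sqrt k\,(mk)^{-\alpha}\le Cm^{-\alpha}$. For $m=1$, approximate by zero. A second application of Lemma 4.1 proves the claim. ∎

**Proof of Theorem 2.5.** (i) Take $L=0$ and $m_0=m$ in Theorem 2.1. By Lemma 4.2 and (2.1), $u_0=\beta_0\le C\sqrt m$. The approximation term and $|\tilde\Sigma^{1/2}-\Sigma_n^{1/2}|$ are both at most $r:=4K\sqrt n\,D(m)$.

If $r\le\sigma_0/2$, Theorem 2.1 gives the first bound. Otherwise it follows from $\Delta_n\le2\Sigma_n^{1/2}\le C$. For the second bound take $m=\lceil n^{2/(2\alpha+1)}\rceil$.

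(ii) Put $B=\sum_{m\le n}m^{-\alpha}$. Since $\Delta_n\le C$, we may assume $B^2\le n$. Take $m_l=2^l\lceil B^2\rceil$, stop at the first $m_L\ge n$, and use $\boldsymbol X$ at that level. Then $u_0\le C\sqrt{m_0}$, and $u_l\le Cm_l^{1-\alpha}$ for $l\ge1$. Hence $\sum_lu_l\le CB$ and $\sum_lu_l/\sqrt{m_l}\le C$. It follows that $\beta_l\le C\sqrt{m_l}+CB\le C\sqrt{m_l}$. Theorem 2.1 now gives $\Delta_n\le CB/\sqrt n$. ∎

## 5. Discussion

Polynomial approximability by $m$-dependent sequences does not by itself give the rate $n^{-1/2}$. Either compatibility or strict stationarity does, if the decay is fast enough. The numerical constants in Theorem 2.1 and Corollary 2.3 have not been optimized. The gain lies in the order in $n$, the uniformity in $k$ and the weaker assumptions.

Two questions remain open. First, we have not shown that the threshold $3/2$ in Theorem 2.4 is sharp. It cannot be lowered below 1, by a Gaussian example of the kind used in Jirak (2023). For $Z_t=\sum_{j\ge0}(j+1)^{-\alpha-1/2}\varepsilon_{t-j}$, one has $D(m)=O(m^{-\alpha})$ and $\Sigma-\Sigma_n\ge cn^{1/2-\alpha}$.

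Second, for geometric decay with neither compatibility nor strict stationarity, Theorem 2.5 gives $(\log n/n)^{1/2}$. We do not know whether this logarithm is needed.

## Appendix A. Proof of Theorem 2.4

We split the test function by frequency. Low frequencies are handled by an approximate factorization of the law of the sum. At the other frequencies, stationarity lets us average over sliding windows, in the manner of van der Corput. This averaging suppresses periodic components such as the one in Section 3.2.

### A.1 Preliminaries

We may assume that $\alpha\le7/4$ and that $n$ is large. The component indices play no further role, and we reuse their letters.

The stationary sequence $(Z_t)$ satisfies (4.1): use $Z^{(m-k)}$ for $m>2k$ and zero otherwise. Stationarity moves these approximations to any finite interval, on an enlarged probability space if necessary. Write $\tilde Z$ for an approximation, and $S(I)$, $\tilde S(I)$ for the sums. Put $S_N=S((0,N])$ and $\sigma_N^2=\mathbb ES_N^2$.

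Since $n(\hat\gamma_{ab}(k)-\gamma_{ab}(k))-S_n$ is bounded in $L^1$, it suffices to prove
$$d_{\rm W}(\mathcal L(S_n),\mathcal N(0,n\Sigma))\le\begin{cases}C,&\alpha>3/2,\\Cn^{\frac{3/2-\alpha}{2\alpha+1}+\epsilon},&\alpha\le3/2.\end{cases}\tag{A.1}$$

By Lemma 4.1 and a decomposition into dyadic intervals,
$$\Big\|\max_{j\le H}|S((t,t+j])|\Big\|_3\le C\sum_{i\ge0}2^{i/3}(H2^{-i})^{1/2}\le C\sqrt H.\tag{A.2}$$
The same holds for $\tilde S$.

**Lemma A.1.** *The limit $\Sigma$ exists, and $|\sigma_N^2-N\Sigma|\le CN^\nu$, where $\nu=\max(1/4,3/2-\alpha)<1$.*

**Proof.** Suppose that $I$ and $J$ have lengths at most $2m$ and distance greater than $m$. By (4.1) and Lemma 4.1, $|\operatorname{cov}(S(I),S(J))|\le Cm^{3/2-\alpha}$.

Now take adjacent intervals of lengths $a$ and $b$, truncate both at distance $m$ from their common boundary, and double $m$ repeatedly. Each doubling changes their covariance by two terms of the type just bounded. Hence
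$$|\sigma_{a+b}^2-\sigma_a^2-\sigma_b^2|\le C(a+b)^\nu.$$
It follows that $\sigma^2_{2^jN}/(2^jN)$ converges to a limit within $CN^{\nu-1}$ of $\sigma_N^2/N$. The limit does not depend on $N$, because $|\sigma^2_{2^jN}-N\sigma^2_{2^j}|\le CN(2^jN)^\nu$. ∎

The next proof adapts the factorization method of Heinrich (1982).

**Lemma A.2.** *For each integer $p\ge1$ there are $c_p,\tau_p,C_p>0$ with the following property. Let $0<\tau\le\tau_p$, and let $\tilde Z$ be an approximation of range $m=\lfloor c_p\tau^{-2}\rfloor$. If $(u_t)$ is a finitely supported real sequence with at most $p$ jumps and $|u_t|\le p\tau$, then*
$$\Big|\mathbb E\exp\Big(\mathrm i\sum_tu_t\tilde Z_t\Big)\Big|\le C_p\exp\Big(-\frac\Sigma4\sum_tu_t^2\Big).$$

**Proof.** Let $B_1,B_2,\dots$ be the sums of $u_t\tilde Z_t$ over consecutive blocks of length $m$. They are 1-dependent. By Lemma 4.1, $\|B_j\|_3\le\theta:=Cp\sqrt{c_p}$. Put
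$$\eta_j=e^{\mathrm iB_j}-1,\qquad\varphi_j=\mathbb Ee^{\mathrm i(B_1+\dots+B_j)},\qquad w_{j,r}=\mathbb E\,\eta_j\cdots\eta_{j-r+1},$$
with $\varphi_0=\varphi_{-1}=1$. Expanding $\prod_{i\le j}(1+\eta_i)$ from the right until a factor 1 is chosen gives
$$\varphi_j=\varphi_{j-1}+\sum_{r=1}^jw_{j,r}\varphi_{j-r-1}.$$
Here $|w_{j,1}|\le\|B_j\|_2^2/2$. Cauchy–Schwarz applied to the odd and even factors gives $|w_{j,r}|\le\prod_{i=j-r+1}^j\|B_i\|_2$. If $\theta\le1/5$, induction shows that the ratios $\rho_j=\varphi_j/\varphi_{j-1}$ exist and satisfy
$$\rho_j=1+\sum_{r=1}^j\frac{w_{j,r}}{\rho_{j-1}\cdots\rho_{j-r}},\qquad|\rho_j-1|\le9\theta^2\le\tfrac12.$$

Suppose that $u_t=u$ on blocks $j-1$ and $j$. Taylor's formula gives
$$\rho_j=1-\tfrac12\mathbb EB_j^2-\mathbb EB_{j-1}B_j+O(\theta mu^2).$$
Apply Lemma A.1 at lengths $m$ and $2m$. As $m\to\infty$, we get $\mathbb EB_j^2=mu^2(\Sigma+o(1))$ and $\mathbb EB_{j-1}B_j=o(mu^2)$, uniformly in $j$. Choosing first $c_p$ and then $\tau_p$ small gives $|\rho_j|\le e^{-\Sigma mu^2/4}$.

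There are at most $2p+1$ other blocks. On each, $|\rho_j|\le2$ and $\sum_tu_t^2\le p^2c_p$. Multiplying the ratios proves the lemma. ∎

### A.2 Decomposition by frequency

Fix $0<\delta\le\min(1/16,(\alpha-1/2)/15)$, to be decreased below. Put
$$M=\lfloor n^{1-4\delta}\rfloor,\qquad\Theta=1+n^{1-\alpha+12\delta}.$$
Write $n=n_0+qM$ with $M\le n_0<2M$, and set $v=\sigma_{n_0}^2+q(\sigma_{2M}^2-\sigma_M^2)$. By Lemma A.1,
$$\sigma_{2M}^2\ge\sigma_M^2,\qquad v\ge n\Sigma/2,\qquad|\sqrt v-\sqrt{n\Sigma}|\le Cn^{4\delta+\nu-1/2}\le C\Theta.$$
Let $G_v\sim\mathcal N(0,v)$.

For a kernel $\chi$, write $\chi_\tau(x)=\tau\chi(\tau x)$. Fix a real even Schwartz function $\chi$ whose Fourier transform equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $\psi$ be the Schwartz primitive of $\chi-\chi_{1/2}$. The Fourier transform of $\psi_\tau$ is supported in $\{\tau/4\le|s|\le\tau\}$. Define
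$$\omega(\tau)=\sup\{|\mathbb Eg(S_n)-\mathbb Eg(G_v)|:\ g=\psi_\tau*f,\ f:\mathbb R\to[-1,1]\text{ measurable}\}.$$

For a 1-Lipschitz function $h$,
$$h*(\chi_\tau-\chi_{\tau/2})=\tau^{-1}\psi_\tau*h',\qquad|h-h*\chi_\tau|\le C/\tau,\qquad|(h*\chi_\tau)''|\le C\tau.$$
Put $\tau_*=\min(\tau_4,1/e)$ and telescope over the values $\tau=2^{-j}\tau_*\ge1/n$. The remainder at the low end has second derivative $O(1/n)$. It contributes $O(1)$, because $S_n$ and $G_v$ are centered with variances $O(n)$. Therefore
$$d_{\rm W}(\mathcal L(S_n),\mathcal N(0,n\Sigma))\le C\Theta+\sum_\tau\frac{\omega(\tau)}\tau.\tag{A.3}$$

For every integer $r\ge0$, $\psi$ is the $2r$-th derivative of a Schwartz function. Integration by parts shows that the functions $g$ above satisfy
$$\sup_x|\mathbb Eg(x+G_v)|\le C_r(n\tau^2)^{-r}.\tag{A.4}$$

**Proposition A.3.**

*(i) If $\tau\le n^{-1/2+\delta}$, then*
$$\omega(\tau)\le C\Theta n\tau^3\min\{1,(n\tau^2)^{-2}\}+C\tau^3+C\tau n^{1-\alpha+11\delta}.$$

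*(ii) If $n^{-1/2+\delta}<\tau\le n^{-1/8}$, then*
$$\omega(\tau)\le Cn^\delta\min\{\sqrt n\,\tau^{2\alpha},\tau^{\alpha-1/2}\}+C/n.$$

*(iii) If $n^{-1/8}<\tau\le\tau_*$, then*
$$\omega(\tau)\le C\tau^{\alpha-1/2}\log^2(1/\tau)+C/n.$$

**Proof of (A.1), given the proposition.** Range (i) contributes $O(\Theta)$ to (A.3), and the terms $C/n$ contribute $O(1)$.

Let $\alpha>3/2$. For small $\delta$ we have $\Theta\le2$, and range (ii) contributes at most $Cn^{\delta-(\alpha-3/2)/8}\le C$. Range (iii) contributes at most the convergent dyadic sum $C\sum_\tau\tau^{\alpha-3/2}\log^2(1/\tau)$.

Let $\alpha\le3/2$. The function $\min\{\sqrt n\,\tau^{2\alpha-1},\tau^{\alpha-3/2}\}$ is largest at $\tau=n^{-1/(2\alpha+1)}\le n^{-1/8}$. So ranges (ii) and (iii) contribute at most $Cn^{\delta+(3/2-\alpha)/(2\alpha+1)}\log^3n$. Finally, $1-\alpha\le(3/2-\alpha)/(2\alpha+1)$, which controls $\Theta$. Take $\delta<\epsilon/12$. ∎

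In ranges (ii) and (iii), (A.4) with $r$ large gives $|\mathbb Eg(G_v)|\le C/n$. There we need only bound $|\mathbb Eg(S_n)|$.

### A.3 Proof of Proposition A.3(i)

Consider the bounded functions whose Fourier transforms are supported in $[-\tau,\tau]$, with the supremum norm. By Bernstein's inequality, differentiation $\partial$ has operator norm at most $\tau$ on this space. The operator $e^{x\partial}$ is translation by $x$ and has norm one. All operators below commute.

For a centered $W\in L^3$, put $\Phi(W)=\mathbb Ee^{W\partial}$. If $\tau\|W\|_3\le1/2$, then $\|\Phi(W)-1\|\le1/8$, and we define
$$\Lambda(W)=\log\Phi(W)-\tfrac12\mathbb EW^2\,\partial^2.$$
If $w=\max(\|W\|_3,\|W'\|_3)\le1/(2\tau)$, then
$$\|\Lambda(W)-\Lambda(W')\|\le C\tau^3w^2\|W-W'\|_3.\tag{A.5}$$
To see this, write $\Lambda(W)=\mathbb ER(W)+[\log\Phi(W)-\Phi(W)+1]$, where $R(x)=e^{x\partial}-1-x\partial-x^2\partial^2/2$. We have $\|R'(x)\|\le\tau^3x^2/2$. The bracket is Lipschitz in $\Phi$ with constant $C\tau^2w^2$, and $\|\Phi(W)-\Phi(W')\|\le C\tau^2w\|W-W'\|_3$.

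Write $\Phi_N=\Phi(S_N)$ and $\Lambda_N=\Lambda(S_N)$, and fix an integer $r\ge3+3/\delta$.

*Step 1: approximate factorization.* Let $N=a+b+c$ with $a,c\ge0$ and $r\le b\le3M$. We claim that
$$\|\Phi_N\Phi_b-\Phi_{a+b}\Phi_{b+c}\|\le C\tau^3/n+C\tau Nb^{-\alpha},\tag{A.6}$$
and, if $N\le3M$, that
$$\|\Lambda_N+\Lambda_b-\Lambda_{a+b}-\Lambda_{b+c}\|\le C\tau^3/n+C\tau^3N^2b^{-\alpha}.\tag{A.7}$$

Take an approximation of range $\lfloor b/r\rfloor$. Let $A,B,F$ be its sums over consecutive intervals of lengths $a,b,c$. Split $B=B_1+\dots+B_r$ into sums over blocks of length at least $\lfloor b/r\rfloor$.

We use duplicate variables, as in Ginibre (1970). Let primes denote an independent copy, and put $\eta_i=e^{(B_i+B_i')\partial}-1$. Then
$$\Phi(A+B+F)\Phi(B)-\Phi(A+B)\Phi(B+F)=\mathbb E\Big[e^{A\partial}\big(e^{F\partial}-e^{F'\partial}\big)\prod_{i=1}^r(1+\eta_i)\Big].$$
Expand the product. A term that omits $\eta_i$ factors into independent parts to the left and right of block $i$. The right part changes sign when the two copies are exchanged, so it has mean zero.

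Only the term containing every $\eta_i$ remains. By Cauchy–Schwarz on the odd and even factors, its norm is at most $C(\tau\sqrt b)^r$. Since $\tau\sqrt b\le2n^{-\delta}$, this is at most $C\tau^3/n$. Replacing $\tilde Z$ by $Z$ costs $C\tau Nb^{-\alpha}$, which proves (A.6).

If $N\le3M$, all four operators are close to the identity, so we can take logarithms before replacing $\tilde Z$. The quadratic terms cancel because $\mathbb EAF=0$. Now (A.5) gives (A.7).

*Step 2: short sums.* Put $\ell(x)=\max_{N\le x}\|\Lambda_N\|/(N\tau^3)$. By (A.5), $\ell(x)\le C\sqrt x$. Apply (A.7) with $b=\lceil N^{1-\delta}\rceil$ and $|a-c|\le1$. For $x$ between a large constant and $3M$, this gives
$$\ell(x)\le(1+Cx^{-\delta})\ell(2x/3)+C/x+Cx^{1-\alpha+\alpha\delta}.$$
Iteration yields $\|\Lambda_N\|\le C\Theta N\tau^3$ for $N\le3M$.

*Step 3: the full sum.* Let
$$P=\Phi_{2M}\Phi_M^{-1}=\exp\big(\tfrac12(\sigma_{2M}^2-\sigma_M^2)\partial^2\big)\exp(\Lambda_{2M}-\Lambda_M).$$
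The first factor is a Gaussian convolution and hence a contraction. Our choice of $\delta$ gives $\Theta n\tau^3\le2$. Thus $\|P^j\|\le C$ for $j\le q$.

Apply (A.6) $q$ times with $b=c=M$. Since $q\le Cn^{4\delta}$ and $\alpha\le7/4$,
$$\|\Phi_n-\Phi_{n_0}P^q\|\le C\tau^3+C\tau n^{1-\alpha+11\delta}.$$
Moreover, $\Phi_{n_0}P^q=e^E\,\Phi(G_v)$ for an operator $E$ with $\|E\|\le C\Theta n\tau^3$. Apply these operators to $g$, evaluate at zero, and use (A.4) with $r=0$ and $r=2$. ∎

### A.4 Proof of Proposition A.3(ii)

Fix an even integer $p\ge4/\delta$, and take $\tilde Z$ from Lemma A.2 with parameter $2p+2$. Then $\|Z_t-\tilde Z_t\|_3\le C\tau^{2\alpha}$. Put
$$H=\min(n,\lceil\tau^{-2\alpha-1}\rceil),\qquad V_j=S((j,j+n]),\qquad U_j=V_j-V_0,$$
and define $\tilde V_j$, $\tilde U_j$ in the same way. Note that $U_j=S((n,n+j])-S((0,j])$.

*Step 1: moments of occupation sums.* Let $g_0\in L^2(\mathbb R)$ be real, with Fourier transform supported in $\{\tau/4\le|s|\le\tau\}$. We claim that
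$$\Big\|\sum_{j=1}^Jg_0(\tilde U_j)\Big\|_p\le C\tau^{-1}H^{1/4}\|g_0\|_{L^2},\qquad J\le H.\tag{A.8}$$
The computation follows the local nondeterminism method of Berman (1973).

Expand the $p$-th power, order the indices as $0=j_0\le j_1\le\dots\le j_p$, and use Fourier inversion with variables $s_1,\dots,s_p$. In $\sum_is_i\tilde U_{j_i}$, the coefficient of $\tilde Z_t$ for $t\in(j_{i-1},j_i]$ is $-u_i$, where $u_i=s_i+\dots+s_p$. Apply Lemma A.2 and sum over the gaps $j_i-j_{i-1}$. With $\kappa(u)=\min(H,u^{-2})$ and $u_{p+1}=0$, the $p$-th moment is at most
$$C\int_{\mathbb R^p}\prod_{i=1}^p|\hat g_0(u_i-u_{i+1})|\,\kappa(u_i)\,du=C\big\langle\sqrt\kappa,\,T^{p-1}(\sqrt\kappa\,|\hat g_0|)\big\rangle.$$
Here $T$ is the operator with kernel $\sqrt{\kappa(u)}\,|\hat g_0(u-u')|\sqrt{\kappa(u')}$.

On the support of this kernel, $\max(|u|,|u'|)\ge\tau/8$. Since $\int\kappa=4\sqrt H$, the Hilbert–Schmidt norm of $T$ is at most $C\tau^{-1}H^{1/4}\|g_0\|_{L^2}$. Also $\|\sqrt\kappa\,\hat g_0\|_{L^2}\le C\tau^{-1}\|g_0\|_{L^2}$. This proves (A.8).

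*Step 2: a maximal bound.* For $g=\psi_\tau*f$ with $|f|\le1$, put
$$\mathcal M(g)=\sup_{|x|\le n^2}\ \max_{J\le H}\Big|\sum_{j=1}^Jg(x+\tilde U_j)\Big|.$$
We claim that
$$\|\mathcal M(g)\|_2\le Cn^\delta\sqrt H/\tau,\qquad\|\mathcal M(g')\|_2\le Cn^\delta\sqrt H.\tag{A.9}$$

For $R=2^i\sqrt H$ with $i\ge0$, let $g_{x,R}=\psi_\tau*(f\mathbf 1_{[x-2R,x+2R]})$. Then $\|g_{x,R}\|_{L^2}\le C\sqrt R$, and $|g-g_{x,R}|\le C/(\tau\sqrt H)$ on $[x-R,x+R]$. Let $\Gamma$ be the supremum of
$$R^{-1}\Big|\sum_{j=1}^Jg_{x,R}(x+\tilde U_j)\Big|$$
over $i\ge0$, $J\le H$ and $x\in n^{-1}\mathbb Z\cap[-n^2,n^2]$. By (A.8), each of these variables has $L^p$-norm at most $C2^{-i/2}/\tau$. Summing $p$-th powers gives $\|\Gamma\|_p\le Cn^{4/p}/\tau$.

Use the smallest admissible $R\ge\max_{j\le H}|\tilde U_j|$. Rounding $x$ to the grid costs at most $CH\tau/n$. Hence
$$\mathcal M(g)\le C\Gamma\Big(\sqrt H+\max_{j\le H}|\tilde U_j|\Big)+C\sqrt H/\tau.$$
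As $p\ge6$, Hölder's inequality and (A.2) give the first bound in (A.9). The second follows on replacing $\psi$ by $\psi'$.

*Step 3: averaging over windows.* By strict stationarity,
$$\mathbb Eg(S_n)=\frac1H\,\mathbb E\sum_{j=1}^Hg(V_j).$$
Put $x_j=V_j-\tilde U_j$. Then
$$\|x_j-x_{j-1}\|_2\le C\tau^{2\alpha},\qquad\|x_0-\tilde V_0\|_2\le Cn\tau^{2\alpha}.$$
By Markov's inequality, $\tilde V_0,x_0,\dots,x_H$ all lie in $[-n^2,n^2]$, except on an event of probability $O(1/n)$. We have the identity
$$\sum_{j=1}^H\big(g(V_j)-g(x_0+\tilde U_j)\big)=\sum_{i=1}^H\int_{x_{i-1}}^{x_i}\sum_{j=i}^Hg'(x+\tilde U_j)\,dx.$$
Off the exceptional event, the inner sum has modulus at most $2\mathcal M(g')$. By (A.9) and Cauchy–Schwarz,
$$\Big|\mathbb Eg(S_n)-\frac1H\,\mathbb E\sum_{j=1}^Hg(x_0+\tilde U_j)\Big|\le Cn^\delta\sqrt H\,\tau^{2\alpha}+C/n.\tag{A.10}$$
The right side has the order asserted in (ii). It remains to bound the average on the left.

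If $H<n$, then (A.9) bounds it by $Cn^\delta/(\tau\sqrt H)+C/n$, which has the same order.

If $H=n$, replace $x_0$ by $\tilde V_0$. By (A.9), the cost is again of the order in (A.10). The average becomes $n^{-1}\sum_j\mathbb Eg(\tilde V_j)$. Replacing $g$ by $g_{0,n^2}$ changes each term by $O(1/n)$. Fourier inversion and Lemma A.2 then give
$$|\mathbb Eg_{0,n^2}(\tilde V_j)|\le Cn\,e^{-cn\tau^2}\le C/n.\qquad∎$$

### A.5 Proof of Proposition A.3(iii)

In this range we must avoid the factor $n^\delta$. To do so, we average over both ends of the window separately. Put $\ell=\log(1/\tau)$ and $L=\lceil\tau^{-4\alpha}\rceil$. For $\tau/4\le|s|\le\tau$, write $\varphi_j=\mathbb Ee^{\mathrm isS_j}$.

*Step 1: a mean-square bound.* We show that
$$\sum_{j=0}^{L-1}|\varphi_j|^2\le C\ell^4\tau^{-2}.\tag{A.11}$$
Let $H\le\tau^{-2\alpha-1}$ be a power of two, and let $N\ge H$. Put $c_j=\overline{\varphi_j}\,\mathbf 1\{N\le j<N+H\}$ and $A=\sum_j|c_j|^2$. By stationarity,
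$$HA=\mathbb E\sum_{0\le a<H}\ \sum_{N\le b<N+2H}c_{b-a}\,e^{\mathrm isS((a,b])}.$$

Take $\tilde Z$ from Lemma A.2 with $p=4$. Factor the exponential as $e^{\mathrm isS((H,N])}P_aQ_b\xi_{ab}$, where
$$P_a=e^{\mathrm is(S-\tilde S)((a,H])},\qquad Q_b=e^{\mathrm is(S-\tilde S)((N,b])},\qquad\xi_{ab}=e^{\mathrm is(\tilde S((a,H])+\tilde S((N,b]))}.$$
Lemma A.2 gives $|\mathbb E\xi_{ab}\overline{\xi_{a'b'}}|\le Ce^{-c\tau^2(|a-a'|+|b-b'|)}$. Summing over a row of this matrix shows that, for deterministic $z_{ab}$,
$$\mathbb E\Big|\sum_{a,b}z_{ab}\xi_{ab}\Big|^2\le C\tau^{-4}\sum_{a,b}|z_{ab}|^2.\tag{A.12}$$

Let $\lambda$ be the sum of the total variations of $(P_a)$ and $(Q_b)$. Then $\|\lambda\|_2\le CH\tau^{2\alpha+1}\le C$. Expand $P=\sum_I\hat P_Ie_I$ and $Q=\sum_J\hat Q_Je_J$ in Haar functions with values in $\{0,\pm1\}$, including the constant functions.

Every coefficient has modulus at most one. A non-constant coefficient is also bounded by the variation of the sequence on the support of its Haar function. There are $O(\ell)$ scales, so
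$$\sum_I|\hat P_I|^2+\sum_J|\hat Q_J|^2\le C(1+\ell\lambda).$$
The factor $e^{\mathrm isS((H,N])}$ has modulus one and does not depend on $a$ or $b$. Cauchy–Schwarz and (A.12) therefore give
$$HA\le C\|1+\ell\lambda\|_2\Big(\sum_{I,J}\mathbb E\Big|\sum_{a,b}c_{b-a}e_I(a)e_J(b)\xi_{ab}\Big|^2\Big)^{1/2}\le C\ell^2\tau^{-2}(HA)^{1/2}.$$
Thus $A\le\min(H,\,C\ell^4\tau^{-4}/H)$.

Let $H_*$ be the largest admissible $H$. Taking $N=H$ and summing over $H$ bounds the terms $j<H_*$ in (A.11) by $C\ell^4\tau^{-2}$. The other terms are covered by at most $L/H_*$ intervals of length $H_*$. They contribute at most $C\ell^4\tau^{-4}L/H_*^2\le C\ell^4\tau^{-2}$. This proves (A.11).

*Step 2: the smoothed occupation density.* With $V_j$ and $U_j$ as in Section A.4, put
$$F(y)=\frac1L\sum_{j=1}^L\psi_\tau(y+U_j).$$
By stationarity, $\mathbb Eg(S_n)=\mathbb E\int f(z)F(V_0-z)\,dz$. Hence $|\mathbb Eg(S_n)|\le\mathbb E\|F\|_{L^1}$.

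Since $\tau>n^{-1/8}$ and $\alpha\le7/4$, we have $L\le2n^{\alpha/2}\le n/2$. An approximation of range $\lfloor n/2\rfloor$ makes the intervals $(0,L]$ and $(n,n+L]$ independent. Thus, for $j,j'\le L$,
$$|\mathbb Ee^{\mathrm is(U_j-U_{j'})}|\le|\varphi_{|j-j'|}|^2+CLn^{-\alpha}\le|\varphi_{|j-j'|}|^2+C/L.$$
Plancherel's theorem and (A.11) give $\mathbb E\|F\|_{L^2}^2\le C\ell^4/(L\tau)$.

Let $R=\sqrt L+\max_{j\le L}|U_j|$. By (A.2), $\mathbb ER\le C\sqrt L$. The integral of $|F|$ outside $[-R,R]$ is at most $C/(\tau\sqrt L)$. By Cauchy–Schwarz,
$$\mathbb E\|F\|_{L^1}\le\big(2\,\mathbb ER\cdot\mathbb E\|F\|_{L^2}^2\big)^{1/2}+\frac C{\tau\sqrt L}\le\frac{C\ell^2}{(\tau\sqrt L)^{1/2}}\le C\ell^2\tau^{\alpha-1/2}.$$
This proves Proposition A.3, and with it Theorem 2.4. ∎
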